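# Covering with Weak Block Solvers: Nearly Tight Bounds on Parallel Coordination Steps at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general covering problem with $M$ constraints, when the feasible set is accessible only through a block solver of ratio $c\ge 1$ and up to $Q$ calls may be made in one coordination step. Let $\delta=\min\{1,\ln c\}$. For fixed accuracy $\varepsilon$ and polynomially bounded $Q$, we show that the number of steps a randomized algorithm needs to combine block solutions into a $(1-\varepsilon)/c$-approximate solution is, up to logarithmic factors,
$$M/Q+M^{1/3}+\delta^2M .$$
Our algorithm is independent of the width, also solves the dual problem, and makes $O(M\ln^2M)$ calls in total for fixed $\varepsilon$. Earlier width-independent bounds for general blocks are at least linear in $M$. In the same regime, deterministic algorithms need almost $M$ steps even with an exact solver, and the packing problem needs at least $M^{1/2}+\delta M$ steps up to a logarithmic factor. Thus the weakness of a block solver limits parallel speedup, and it does so differently for covering and packing.

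## 1. Introduction

The *covering problem*, or *concave max-min resource-sharing problem*, is

$$(C)\qquad \lambda^*=\max\{\lambda \mid f(x)\ge\lambda\mathbf 1,\ x\in B\}.$$

Here $B$ is a nonempty compact convex set, $f:B\to\mathbb R^M_+$ consists of $M\geq 2$ continuous concave functions, and $\mathbf 1$ is the all-ones vector. We assume $\lambda^*>0$ and put $\lambda(x)=\min_m f_m(x)$. We write $[M]=\{1,\dots,M\}$, $\mathbf 1_H$ for the indicator vector of a set $H$, and $\mathbf 1_m$ for a unit vector.

For a price vector $p\in\mathbb R_+^M$ let $\Lambda(p)=\max_{x\in B}p^Tf(x)$. By Lagrangian duality, $\lambda^*$ is the minimum of $\Lambda$ over the standard simplex $P$. A *block solver of ratio* $c\geq1$, written $ABS(p)$, returns a point $\hat x\in B$ with $p^Tf(\hat x)\ge\Lambda(p)/c$. Any tolerance of the solver is absorbed into $c$, and we measure its weakness by
$$\delta=\min\{1,\ln c\}.$$
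For $\varepsilon\in(0,1)$ the approximate primal and dual problems are

$$(C_{\varepsilon,c})\qquad \text{find } x\in B \text{ with } \lambda(x)\ge(1-\varepsilon)\lambda^*/c,$$
$$(D_{\varepsilon,c})\qquad \text{find } p\in P \text{ with } \Lambda(p)\le c\lambda^*/(1-\varepsilon).$$

More generally, $x$ has *ratio $cR$*, for $R\geq1$, if $\lambda(x)\ge\lambda^*/(cR)$. In the *packing problem* the $f_m$ are convex, $\max_m f_m(x)$ is minimized, and the solver minimizes $p^Tf(x)$ within a factor $c$.

Zhang [21] asked how weak a block solver can be without harming price-directive decomposition. For packing, he obtained the earlier guarantees and iteration bounds with a tolerance that is larger by a constant factor. With one call per step, the known iteration bounds for both problems do not depend on $c$ at all [11, 12]. We show that the quality of the solver becomes decisive once calls can be made in parallel.

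In our model, a *coordination step* submits at most $Q$ nonzero price vectors and then receives all the answers $\hat x$ and values $f(\hat x)$. The algorithm knows $M$, $Q$, $c$ and the target accuracy. It uses real arithmetic, has no other access to $B$, and outputs a convex combination of the points it has received. A randomized algorithm must succeed with probability at least $1/2$ on every instance. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln M$.

**Related results:** Grigoriadis and Khachiyan [9] showed that, with unrestricted blocks and one price vector per step, the coordination complexity of packing at fixed accuracy is linear in $M$ up to a logarithmic factor. For covering, Grigoriadis, Khachiyan, Porkolab and Villavicencio [10] obtained $O(M(\ln M+\varepsilon^{-2}))$ steps with a $(1+O(\varepsilon))$-approximate solver. For arbitrary $c$, the bound $O(M(\ln M+\varepsilon^{-2}\ln\varepsilon^{-1}))$ is due to Jansen and Zhang [12] for packing and to Jansen [11] for covering. The bounds of Plotkin, Shmoys and Tardos [19] depend on the width instead. Klein and Young [14] proved lower bounds in terms of the width for sequential methods.

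Explicitly given positive linear programs can be solved at fixed accuracy in polylogarithmic depth [16, 20]; see Diakonikolas and Kornowski [6] for a recent bound. These methods operate on all columns at once. As Koh, Weinstein and Yingchareonthawornchai [15] point out, they do not readily apply when there are exponentially many columns, and [15] overcomes this for particular cut problems. We know of no published width-independent bound sublinear in $M$ for a general block.

Batched queries have been studied for Lipschitz convex minimization [2, 3, 7, 17]. The closest result is by Chakrabarty, Graur, Jiang and Sidford [3]. They minimize an $\ell_\infty$-Lipschitz function over the $n$-cube in $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds, matching Nemirovski's lower bound [17] for fixed $\varepsilon$. These algorithms use exact or unbiased subgradients. Their bounds also depend on a Lipschitz constant, which for $\Lambda$ is governed by the width. That oracle errors can destroy acceleration is known in smooth optimization [5]. Nisan [18] separated deterministic from randomized parallel algorithms for matching with demand queries.

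**Our contribution:** We give a randomized algorithm $\mathcal A$ for both $(C_{\varepsilon,c})$ and $(D_{\varepsilon,c})$. With $\kappa=\ln(40M/\varepsilon)$, it takes
$$O\!\left(\frac{\kappa^2}{\varepsilon^4}\,\frac MQ+\frac{\kappa^{7/3}}{\varepsilon^3}\,M^{1/3}+\frac{\kappa^3}{\varepsilon^7}\,\delta^2M\right)$$
steps and makes $O(M\kappa^2\varepsilon^{-4})$ calls (Theorems 7 and 8). The solver may choose its answers adversarially, even after seeing the whole batch.

For fixed $\varepsilon$ and polynomially bounded $Q$, each of the three terms is necessary for $(C_{\varepsilon,c})$, up to logarithmic factors (Theorem 12). More generally, if $R\le M$ is bounded away from $1$ and $Q$ is polynomially bounded, then the randomized complexity of reaching ratio $cR$ is
$$\tilde\Theta\big(M/Q+(M/R)^{1/3}+\delta^2M/R\big)$$
steps (Corollary 13). We do not determine the optimal dependence on $\varepsilon$.

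Two further lower bounds put this in context. At fixed accuracy and polynomially bounded $Q$, deterministic covering algorithms need $\tilde\Omega(M)$ steps even for $c=1$ (Theorem 15), and randomized packing algorithms need $\tilde\Omega(M^{1/2}+\delta M)$ steps (Theorem 16). For randomized algorithms at fixed accuracy and $M\le Q\le M^{O(1)}$, we obtain the following numbers of steps.

| Ratio of the solver | Covering | Packing |
|---|---|---|
| $c=1$ | $\tilde\Theta(M^{1/3})$ | $\tilde\Omega(M^{1/2})$ |
| $c=1+M^{-a}$, $0\le a\le 1/3$ | $\tilde\Theta(M^{1-2a})$ | $\tilde\Omega(M^{1-a})$ |

Algorithm $\mathcal A$ is the multiplicative weights method [8] with randomly perturbed prices and truncated answers. Its analysis adapts the width-reduction idea of Christiano, Kelner, Mądry, Spielman and Teng [4], who charge steps of large width to an electrical energy. A general block has no such energy, so we use a Gaussian smoothing of $\ln\Lambda$. Smoothing for parallel optimization goes back to [7], and [3] observed that $\ell_\infty$-Lipschitz functions tolerate large noise in every coordinate. The randomized lower bounds use a hidden sequence that is revealed piece by piece, as in [13, 17].

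**Applications:** A linear program $\min\{\mathbf 1^Tz\mid Az\ge\mathbf 1,\ z\ge0\}$ with $A\ge0$ is a covering problem whose block problem is the pricing of columns. Suppose that pricing has a fully polynomial approximation scheme, as for configuration programs with knapsack pricing. Running the scheme with tolerance $M^{-1/3}$ then solves the program to fixed accuracy in $\tilde O(M^{1/3})$ steps of $\tilde O(M^{2/3})$ calls each. If only a black-box solver of constant ratio $c>1$ is available, polynomially many parallel calls save at most a polylogarithmic factor in the worst case.

Section 2 introduces the potential function. Section 3 presents and analyzes the algorithm, and Section 4 contains the lower bounds.

## 2. Smoothed logarithmic potential function

Fix parameters
$$0<\eta\le 1/20,\qquad \kappa\ge\ln(2M/\eta)>3,\qquad \sigma=\frac{\eta}{4\sqrt\kappa}.$$
For nonzero $v\in\mathbb R^M_+$ and $g\in\mathbb R^M$, define a price vector and a potential by
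$$p_m(v,g)=v_m\exp(\sigma g_m),\qquad \phi(v)=\mathbb E\ln\Lambda(p(v,g)),\tag{1}$$
where the expectation is over a standard Gaussian vector $g$. The function $\Lambda$ is monotone and positively homogeneous, and $\Lambda(p)/\|p\|_1$ lies between two positive constants. Hence $\phi$ is finite and monotone. It is used only in the analysis.

We will show that if the answers of the solver draw much of their value from a small set $H$ of constraints, then lowering the prices on $H$ reduces $\phi$ noticeably. Let $h\ge1$ be an integer and put
$$\tau=\frac{\eta}{6\kappa\sqrt h}.\tag{2}$$
For $H\subseteq[M]$ with $|H|\le h$, let $v^H$ be obtained from $v$ by multiplying the coordinates in $H$ by $e^{-\tau}$. With $z=(\tau/\sigma)\mathbf 1_H$, define
$$\Delta(v,H)=\phi(v)-\phi(v^H),\qquad F_H(g)=\frac1\tau\ln\frac{\Lambda(p(v,g+z))}{\Lambda(p(v,g))}.$$
Monotonicity and homogeneity give $0\le F_H\le1$. Since $p(v^H,g)=p(v,g-z)$, we have
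$$\Delta(v,H)=\tau\,\mathbb E F_H(g-z)\in[0,\tau].\tag{3}$$
The *share* of $H$ in an answer $\hat x$ to the prices $p$ is
$$s_H(p,\hat x)=\frac{\sum_{m\in H}p_mf_m(\hat x)}{p^Tf(\hat x)}.$$

**Lemma 1.** *Every valid answer $\hat x$ to $p=p(v,g)$ satisfies $s_H(p,\hat x)\le F_H(g)+(\ln c)/\tau$.*

*Proof.* Write $s=s_H(p,\hat x)$. The vector $p'=p(v,g+z)$ is $p$ with the coordinates in $H$ multiplied by $e^\tau$. By convexity of the exponential function,
$$\Lambda(p')\ge p'^Tf(\hat x)=(1-s+se^\tau)\,p^Tf(\hat x)\ge e^{s\tau}\Lambda(p)/c .$$
Take logarithms. ∎

Lemma 1 concerns raising prices, whereas the algorithm lowers them. The noise lets us pass from one to the other, because the shift $z$ has small Euclidean norm.

**Lemma 2.** $\mathbb EF_H(g)\le3\Delta(v,H)/\tau+\eta$.

*Proof.* We may assume $H\neq\emptyset$. We have $\|z\|_2^2\le h\tau^2/\sigma^2\le1/(2\kappa)\le1/6$. At a point $y$, the density of $g$ equals $\exp(y^Tz+\|z\|_2^2/2)$ times the density of $g-z$. If $y^Tz\le1$, this factor is at most $e^{13/12}<3$. Moreover,
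$$\Pr[g^Tz>1]\le\exp\big(-1/(2\|z\|_2^2)\big)\le e^{-\kappa}\le\eta.$$
As $0\le F_H\le1$, we obtain $\mathbb EF_H(g)\le3\,\mathbb EF_H(g-z)+\eta$. Now use (3). ∎

The set $H$ will depend on the answers, so we need a bound that holds for all small sets at once.

**Lemma 3.** *Fix $v$ and an integer $q\ge8\kappa h/\eta$. Let $p^j=p(v,g^j)$ for independent standard Gaussian vectors $g^1,\dots,g^q$. With probability at least $1-e^{-7\kappa}$, all sets $H$ with $|H|\le h$ and all valid answers $\hat x^j$ satisfy*
$$\frac1q\sum_{j=1}^q s_H(p^j,\hat x^j)\le\frac{6\Delta(v,H)+\ln c}{\tau}+3\eta .$$

*Proof.* The claim is trivial for $H=\emptyset$. Fix a nonempty $H$ and put $\mu=\mathbb EF_H(g)$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(\sum_jF_H(g^j))\le e^{2q\mu}$. Markov's inequality gives
$$\Pr\Big[\frac1q\sum_jF_H(g^j)>2\mu+\eta\Big]\le e^{-q\eta}\le e^{-8\kappa h}.$$
There are at most $M^h\le e^{\kappa h}$ nonempty sets of size at most $h$. Take a union bound and apply Lemmas 1 and 2. ∎

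## 3. Approximation algorithm $\mathcal A$

The algorithm first prices each constraint alone. It sets aside the constraints that can be covered by a negligible part of the solution, and keeps a weight for each of the others. In each subsequent step it discards very small weights and submits $q$ independent perturbations of the remaining ones. It then normalizes and averages the answers, truncates the average at a level $\rho$, and updates the weights.

Set $\eta=\varepsilon/20$ and $\kappa=\ln(2M/\eta)$. The analysis is valid for any larger $\kappa$ as well. Let
$$h=\left\lfloor\min\left\{\frac{\eta Q}{8\kappa},\ \Big(\frac{M}{324\kappa^2}\Big)^{2/3},\ \Big(\frac{\eta^2}{6\kappa\ln c}\Big)^2\right\}\right\rfloor,\tag{4}$$
where the last entry is infinite if $c=1$. The value $h=0$ is allowed. Further let
$$q=\max\{1,\lceil8\kappa h/\eta\rceil\},\qquad\rho=\frac{4M}{\eta(h+1)},\qquad T=\Big\lceil\frac{\rho\kappa}{\eta^2}\Big\rceil.\tag{5}$$
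Then $q\le Q$ and $\rho\ge1$.

**Algorithm** $\mathcal A(f,B,\varepsilon,c,Q)$:

1. *Initialization.* In $\lceil M/Q\rceil$ steps, compute $x^m:=ABS(\mathbf 1_m)$ and $\ell_m:=f_m(x^m)$ for all $m$. Set $\ell:=\min_m\ell_m$, $I:=\{m\mid\ell_m<M\ell/\eta\}$ and $w:=\mathbf 1_I$.
2. *Coordination steps.* For $t=1,\dots,T$:
   - Set $W:=\|w\|_1$, and let $\theta$ be the largest integer power of $2$ not exceeding $\eta W/M$.
   - Set $v_m:=w_m$ if $w_m\ge\theta$, and $v_m:=0$ otherwise.
   - For $j=1,\dots,q$ in parallel:
     - Draw a standard Gaussian vector $g^j$ and set $p^j:=p(v,g^j)$.
     - Compute $\hat x^j:=ABS(p^j)$ and its weight $\omega^j:=\|p^j\|_1/(p^j)^Tf(\hat x^j)$.
     - Set $a^j_m:=\omega^jf_m(\hat x^j)$ if $v_m>0$, and $a^j_m:=0$ otherwise.
   - Set $b:=\frac1q\sum_ja^j$ and $w_m:=w_m\exp(-\eta\min\{1,b_m/\rho\})$ for all $m$.
3. *Primal output.* Let $\bar x$ be the average of all $Tq$ points $\hat x^j$, weighted by their $\omega^j$. Return $x:=(1-\eta)\bar x+\frac\eta M\sum_mx^m$.
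4. *Dual output.* Among all calls, including those of the initialization, take one that minimizes $p^Tf(\hat x)/\|p\|_1$. Call this minimum $u$ and return $p^\circ:=p/\|p\|_1$.

Since $\lambda^*>0$, we have $\ell>0$ and $I\ne\emptyset$. The largest weight is at least $W/M\geq\theta$, so $v\neq0$ in every step.

### 3.1 Analysis of algorithm $\mathcal A$

We first bound the value lost by truncation. Correctness and the number of steps then follow. Let $\mathcal G$ be the event that

- every Gaussian coordinate drawn satisfies $|\sigma g^j_m|\le\eta$, and
- if $h\ge1$, the conclusion of Lemma 3 holds in every step.

**Lemma 4.** *We have $Tq\le64M\kappa^2/\eta^4$ and $\Pr[\mathcal G]\ge1-e^{-\kappa}$.*

*Proof.* By (5),
$$T\le\frac{2\rho\kappa}{\eta^2}=\frac{8M\kappa}{\eta^3(h+1)},\qquad q\le\frac{8\kappa(h+1)}\eta.\tag{6}$$
This gives the first claim. Each of the $TqM$ Gaussian coordinates violates the first condition with probability at most $2e^{-8\kappa}$. Lemma 3 applies in each step, conditionally on the past. Using $M/\eta\le e^\kappa$ and $\kappa>3$, the total failure probability is at most
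$$128M^2\kappa^2\eta^{-4}e^{-8\kappa}+8M\kappa\eta^{-3}e^{-7\kappa}\le136\kappa^2e^{-4\kappa}\le e^{-\kappa}.\qquad∎$$

For step $t$, let $H_t=\{m\mid b_m>\rho\}$ be the set of truncated coordinates, and let $s_t=\frac1q\sum_js_{H_t}(p^j,\hat x^j)$ be its average share.

**Lemma 5.** *On $\mathcal G$, in every step $t$ and before the update of $w$,*
$$(1-3\eta)W\le w^Tb\le\tfrac32W,\qquad\sum_{m\in H_t}w_mb_m\le\tfrac32s_tW,\qquad|H_t|\le h.$$

*Proof.* By construction, $(p^j)^Ta^j=\|p^j\|_1$ and $w^Ta^j=v^Ta^j$. On $\mathcal G$ we have $e^{-\eta}v\le p^j\le e^\eta v$, so
$$e^{-2\eta}\|v\|_1\le w^Ta^j\le e^{2\eta}\|v\|_1 .$$
The discarded weights sum to at most $M\theta\le\eta W$, so $(1-\eta)W\le\|v\|_1\le W$. The first claim follows by averaging over $j$. In the same way,
$$\sum_{m\in H_t}w_ma^j_m\le e^\eta s_{H_t}(p^j,\hat x^j)\|p^j\|_1\le e^{2\eta}s_{H_t}(p^j,\hat x^j)\,W,$$
which gives the second claim. Finally, each $m\in H_t$ has $b_m>\rho$ and therefore $w_m\ge\theta>\eta W/(2M)$. The first claim now yields $|H_t|\le3M/(\eta\rho)<h+1$. ∎

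The next lemma is the main estimate. It says that truncation loses little on average, although $\rho$ may be far below the width.

**Lemma 6.** *On $\mathcal G$ we have $\sum_{t=1}^Ts_t\le5\eta T$.*

*Proof.* If $h=0$, every $H_t$ is empty by Lemma 5. So let $h\ge1$. From (2), (4) and (5),
$$\ln c\le\eta\tau,\qquad\tau\rho\ge\frac{M}{3\kappa h^{3/2}}\ge108\kappa.\tag{7}$$
In particular $c\le2$.

Call a maximal run of steps with the same $\theta$ a *phase*. The total weight $W$ never increases. By Lemma 5, one step multiplies it by at least $1-3\eta/(2\rho)\ge e^{-2\eta/\rho}$. By (6), it shrinks by a factor of at most $e^{4\kappa/\eta}$ during the whole run. The number of phases is therefore at most $2+4\kappa/(\eta\ln2)\le6\kappa/\eta$.

Consider one phase, and write $v^{(t)}$ for the vector $v$ in step $t$. For any $m$ in the support of $v^{(t)}$ we have $\Lambda(p(v^{(t)},g))\ge\theta e^{\sigma g_m}\ell$. Hence
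$$\phi(v^{(t)})\ge\ln(\theta\ell).$$
For an upper bound, note that $\|v^{(t)}\|_1<2M\theta/\eta$, and that $\Lambda(\mathbf 1_m)\le c\ell_m\le2M\ell/\eta$ for $m\in I$. Jensen's inequality and $\Lambda(p)\le\sum_mp_m\Lambda(\mathbf 1_m)$ give
$$\phi(v^{(t)})\le\ln\big(e^{\sigma^2/2}(2M/\eta)^2\theta\ell\big)\le\ln(\theta\ell)+2\kappa+\sigma^2/2.$$

Step $t$ multiplies the weights in $H_t$ by $e^{-\eta}\le e^{-\tau}$ and increases no weight. If step $t+1$ belongs to the same phase, then $v^{(t+1)}\le(v^{(t)})^{H_t}$, and so
$$\Delta(v^{(t)},H_t)\le\phi(v^{(t)})-\phi(v^{(t+1)}).$$
For the last step of the phase we use $\Delta\le\tau$. Thus the values $\Delta(v^{(t)},H_t)$ sum to at most $2\kappa+\sigma^2/2+\tau\le3\kappa$ over a phase, and to at most $18\kappa^2/\eta$ over all steps.

Since $|H_t|\le h$, the conclusion of Lemma 3 applies to $H_t$. Together with (7) and (5) it gives
$$\sum_ts_t\le\frac{108\kappa^2}{\eta\tau}+4\eta T\le\frac{\rho\kappa}\eta+4\eta T\le5\eta T.\qquad∎$$

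**Theorem 7.** *For all $\varepsilon\in(0,1)$, $c\ge1$ and $Q\geq 1$, with probability at least $1-e^{-\kappa}$ algorithm $\mathcal A$ returns a pair satisfying*
$$\lambda(x)\ge(1-\varepsilon)\Lambda(p^\circ)/c.$$
*Such a pair solves both $(C_{\varepsilon,c})$ and $(D_{\varepsilon,c})$.*

*Proof.* Assume $\mathcal G$. By Lemma 5, in step $t$,
$$\sum_mw_m\min\{b_m,\rho\}\ge(1-3\eta-\tfrac32s_t)W.$$
For $y\in[0,1]$ we have $e^{-\eta y}\le1-\eta(1-\eta)y$. So step $t$ multiplies $W$ by at most
$$\exp\big(-\tfrac\eta\rho(1-\eta)(1-3\eta-\tfrac32s_t)\big).$$
By Lemma 6, the final total weight is at most $M\exp(-\frac{\eta T}\rho(1-12\eta))$.

Let $\bar b$ be the average of the vectors $b$ over all $T$ steps. The final weight of $m\in I$ is at least $\exp(-\frac{\eta T}\rho\bar b_m)$. Comparing the two bounds gives
$$\bar b_m\ge1-12\eta-\frac{\rho\ln M}{\eta T}\ge1-13\eta\qquad(m\in I).$$
Every $\omega^j$ is at most $1/u$. By concavity, with sums over all $Tq$ calls,
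$$f_m(\bar x)\ge\frac{\sum\omega^jf_m(\hat x^j)}{\sum\omega^j}\ge u\,\bar b_m.$$
Since $f\geq 0$, it follows that $f_m(x)\ge(1-\eta)(1-13\eta)u\ge(1-\varepsilon)u$ for $m\in I$. For $m\notin I$ we have $f_m(x)\ge\eta\ell_m/M\ge\ell\ge u$.

The guarantee of the solver gives $u\ge\Lambda(p^\circ)/c$, which proves the inequality. The last assertion follows from $\lambda(x)\le\lambda^*\le\Lambda(p^\circ)$. ∎

**Theorem 8.** *Algorithm $\mathcal A$ makes $O(M\kappa^2\varepsilon^{-4})$ calls, at most $Q$ per step. Its number of coordination steps is*
$$O\big(\kappa^2\varepsilon^{-4}M/Q+\kappa^{7/3}\varepsilon^{-3}M^{1/3}+\kappa^3\varepsilon^{-7}\delta^2M\big).$$

*Proof.* The number of calls is $M+Tq$, which is bounded by Lemma 4. The number of steps is $\lceil M/Q\rceil+T$. If $\ln c\le1$, then (4) gives
$$\frac1{h+1}\le\frac{8\kappa}{\eta Q}+\Big(\frac{324\kappa^2}M\Big)^{2/3}+\frac{36\kappa^2\delta^2}{\eta^4},$$
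and we substitute this into (6). If $\ln c>1$, then $\delta=1$ and $T\le8M\kappa/\eta^3$ is covered by the third term. ∎

**Remark:** Apart from the calls and the combination of the points $\hat x^j$, a step needs $O(Mq)$ operations, counting Gaussian samples and exponentials. They can be carried out in depth $O(\ln(Mq))$.

### 3.2 Fewer steps for larger ratios

**Corollary 9.** *For $2\le R\le M$, ratio $cR$ can be reached with probability at least $1/2$ in $\tilde O(M/Q+(M/R)^{1/3}+\delta^2M/R)$ steps.*

*Proof.* Split the constraints into $r=\lfloor R/2\rfloor$ groups of size $O(M/R)$. Run $\mathcal A$ on each group with $\varepsilon=1/2$, giving price zero to all other constraints. In every run, use the value of $\kappa$ that belongs to the full problem. All runs succeed with probability at least $1-re^{-\kappa}\ge1/2$. Each group has optimum at least $\lambda^*$, so the average $x$ of the $r$ outputs satisfies $\lambda(x)\ge\lambda^*/(2cr)$.

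If $Q\ge r$, run the groups simultaneously with $\lfloor Q/r\rfloor$ calls each per step, and apply Theorem 8. If $Q<r$, run $Q$ groups at a time with one call each per step. This takes $\lceil r/Q\rceil\cdot\tilde O(M/R)=\tilde O(M/Q)$ steps. ∎

## 4. Lower bounds

In all instances below, $B$ is a polytope in $\mathbb R^M_+$ and $f$ is the identity. Ties are broken in a fixed order, and $p(S)$ denotes $\sum_{m\in S}p_m$. Every algorithm needs at least one step.

### 4.1 Randomized algorithms for covering

Let $1\le R\le M$ and put
$$\Gamma=\ln(16M^2Q),\qquad K=\frac M{2880R\Gamma},\qquad N=\lfloor\max\{K^{1/3},\delta^2K\}\rfloor.$$
Assume $N\ge1$, so that $K\ge1$. Let $\alpha=(\delta+1/N)/4\le1/2$ and $\gamma_i=e^{-(i-1)/N}$.

Give each constraint an independent uniform label from $\{1,\dots,2N\}$. Let $S_i$ be the set of constraints with label $i$, and $V_i$ the set with labels at least $i$. The polytope $B$ is the convex hull of the points
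$$d^m=\frac M{30R}\mathbf 1_m\quad(m\in[M]),\qquad y^i=2N\gamma_i\mathbf 1_{S_i}\quad(1\le i\le N),\qquad y^*=\frac c7\mathbf 1.$$
The solver will answer concentrated prices with a point $d^m$. It will reveal the points $y^i$ only one per step, and it will hide $y^*$.

For a price vector $p$ and $1\le i\le N$, define
$$\beta=\max_mp^Td^m,\qquad\mu_i=\frac{2N}{2N-i+1}\,p(V_i),\qquad\nu_i=\max\{\mu_i,\beta\}.$$
Call the index $i$ *regular* for $p$ if $|2Np(S_i)-\mu_i|\le\alpha\nu_i$. This depends only on $p$ and $S_1,\dots,S_i$.

If $N$ is not regular, the solver returns an optimal point. Otherwise, let $k$ be the least index such that $k,\dots,N$ are all regular. The solver then returns the best of $d^1,\dots,d^M,y^1,\dots,y^k$. For a given instance, the answer is a fixed function of $p$.

**Lemma 10.** *This solver has ratio $c$ for every labeling and every price vector.*

*Proof.* We may assume that $N$ is regular. Let $A$ be the value of the answer. Then $A\ge\beta$. If $\nu_k=\mu_k$, then regularity gives $A\ge p^Ty^k\ge\gamma_k(1-\alpha)\nu_k$. So in both cases
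$$A\ge\gamma_k(1-\alpha)\nu_k\ge\gamma_ke^{-2\alpha}\nu_k.\tag{8}$$
The definition of $\mu_i$ gives
$$\mu_{i+1}=\mu_i+\frac{\mu_i-2Np(S_i)}{2N-i}.$$
Hence $\nu_{i+1}\le(1+\alpha/N)\nu_i$ for $k\le i<N$, and so $\nu_i\le e^\alpha\nu_k$ for $k\le i\le N$. For $i>k$ we conclude that
$$p^Ty^i\le\gamma_i(1+\alpha)\nu_i\le e^{-1/N}\gamma_ke^{2\alpha}\nu_k\le e^{4\alpha-1/N}A=e^\delta A\le cA.$$

It remains to consider $y^*$. Since $\gamma_i\ge1/e$, we have $p(S_i)\le eA/(2N)$ for $i<k$. By (8), $p(V_k)\le\nu_k\le2eA$. Thus $\|p\|_1\le\frac52eA<7A$, and $p^Ty^*\le cA$. ∎

**Lemma 11.** *With probability at least $7/8$, an algorithm receives only points $d^m$ and $y^i$ during its first $N$ steps.*

*Proof.* Fix the random choices of the algorithm. Consider an auxiliary run in which each query of step $j\leq N$ is answered as if the indices $j,\dots,N$ were regular. These answers are points $d^m$ or $y^i$, and they depend only on the query and on $S_1,\dots,S_j$. By induction, the queries of step $j$ depend only on $S_1,\dots,S_{j-1}$.

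Let $p$ be such a query and let $i\ge j$. Condition on $S_1,\dots,S_{i-1}$. This fixes $p$, and each element of $V_i$ belongs to $S_i$ independently with probability $1/(2N-i+1)$. So $2Np(S_i)$ is a sum of independent terms in $[0,G]$, where
$$G=2N\max_mp_m\le60RN\nu_i/M.$$
The sum has mean $\mu_i$ and variance at most $G\nu_i$. By Bernstein's inequality, $i$ fails to be regular with probability at most
$$2\exp\Big(-\frac{\alpha^2\nu_i}{3G}\Big)\le2\exp\Big(-\frac{(\delta+1/N)^2K\Gamma}N\Big)\le2e^{-\Gamma}.$$
The last inequality holds because $N\le K^{1/3}$ or $N\le\delta^2K$.

There are at most $N^2Q\le M^2Q$ pairs of a query and an index. With probability at least $7/8$ none of them fails, and then the true run coincides with the auxiliary run. ∎

**Theorem 12.** *Let $c\ge1$ and $1\le R\le M$. Every randomized covering algorithm that reaches ratio $cR$ with at most $Q$ calls per step needs*
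$$\Omega\!\left(\frac MQ+\Big(\frac M{R\ln(MQ)}\Big)^{1/3}+\frac{\delta^2M}{R\ln(MQ)}\right)$$
*steps.*

*Proof.* For the first term, let $B$ be the standard simplex and let the solver return an optimal vertex. A combination with $\lambda(x)>0$ must use all $M$ vertices, so $M$ calls are necessary.

For the other terms it suffices to show that more than $N$ steps are needed, and we may assume $N\ge1$. Use the random instance above and let $U=V_{N+1}$. By Hoeffding's inequality, $|U|\ge M/4$ except with probability $e^{-M/8}<1/8$. Suppose that this event and the event of Lemma 11 both hold.

The points $y^i$ vanish on $U$. Hence an output $x$ formed after at most $N$ steps satisfies $\sum_{m\in U}x_m\le M/(30R)$. Since $\lambda^*\ge c/7$, we obtain
$$\lambda(x)\le\frac2{15R}<\frac1{7R}\le\frac{\lambda^*}{cR}.$$
The algorithm therefore fails with probability at least $3/4$ on the random instance, and hence also on some fixed instance. ∎

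**Remark:** The last two terms do not rely on the form of the output. On the two events in the proof, deleting $y^*$ from $B$ leaves the first $N$ steps unchanged but lowers $\lambda^*$ by a factor larger than $cR$.

**Corollary 13.** *Fix $R_0>1$, and let $R_0\le R\le M$, $Q\le M^{O(1)}$ and $c\ge1$. The number of steps that a randomized covering algorithm needs to reach ratio $cR$ is $\tilde\Theta(M/Q+(M/R)^{1/3}+\delta^2M/R)$.*

*Proof.* The lower bound is Theorem 12. For the upper bound, use Corollary 9 if $R\ge2$, and Theorems 7 and 8 with $\varepsilon=1-1/R_0$ otherwise. ∎

### 4.2 Deterministic algorithms for covering

We now show that the randomness in $\mathcal A$ cannot be removed. For $R\ge1$ put
$$\alpha=\frac1{16R},\qquad\mu=\frac1{4M^2Q},\qquad n=\Big\lceil\frac{\log_2(1/\mu)}\alpha\Big\rceil,\qquad d=\Big\lceil\frac{2\ln(2nQ)}\alpha\Big\rceil.$$
The following lemma is a simple density-increment argument, in the spirit of those used for spread set systems [1].

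**Lemma 14.** *Given at most $Q$ subsets of $[M]^n$, each of density at least $\mu$, there is a set $H\subseteq[M]$ with $|H|\le nd$ such that each subset contains a tuple with at most $3\alpha n$ entries outside $H$.*

*Proof.* Let $H_1,\dots,H_n$ each consist of $d$ independent uniform draws from $[M]$, and let $H$ be their union. For one of the subsets $E$, we choose a tuple entry by entry. Let $\pi$ be the fraction of completions of the current prefix that lie in $E$. Initially $\pi\ge\mu$, and the average of the new fraction over all choices of the next entry equals $\pi$.

Consider position $j$. If some entry makes the fraction at least $2\pi$, take it and call this a *jump*. Otherwise, by averaging, at least an $\alpha/2$ proportion of the entries keep the fraction at least $(1-\alpha)\pi$. Take such an entry from $H_j$. As $H_j$ is independent of the prefix, this is possible except with probability $e^{-\alpha d/2}$.

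The total failure probability, over all subsets and positions, is at most $Qne^{-\alpha d/2}\le1/2$. Fix an outcome without failure. The final fraction is positive, so the tuple lies in $E$. If there were $J$ jumps, then $\mu2^J(1-\alpha)^n\le1$. Hence $J\le\log_2(1/\mu)+2\alpha n\le3\alpha n$. All other entries lie in $H$. ∎

**Theorem 15.** *Even with an exact solver, every deterministic covering algorithm that reaches ratio $R\geq 1$ with at most $Q$ calls per step needs $\Omega\big(M/(R^2\ln^2(MQR))\big)$ steps.*

*Proof.* Suppose the algorithm takes at most $M/(2nd)$ steps. To a tuple $u\in[M]^n$ associate the point $y(u)=\frac Mn\sum_j\mathbf 1_{u_j}$. An adversary maintains a set of *live* tuples, initially all of them, and a list of *candidates*, initially empty. It handles each step as follows.

1. For each query $p$, let $E_p$ consist of the $\lceil\mu M^n\rceil$ live tuples with the largest values $p^Ty(u)$.
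2. Apply Lemma 14 to the sets $E_p$. Mark the constraints in $H$, and add the tuple obtained from each $E_p$ to the candidates.
3. Answer each query with the best candidate so far, taking the earliest one in case of ties.
4. For each query, delete all live tuples that are strictly better than its answer.

Each query deletes fewer than $\mu M^n$ tuples. So at most a $1/(4M)$ fraction of all tuples is ever deleted, and the sets $E_p$ always exist. A candidate is never deleted. Let $B$ be the convex hull of the points of the tuples that are live at the end. Then every answer is exactly optimal over $B$.

The average of $y(u)$ over all tuples is $\mathbf 1$, and $y(u)\le M\mathbf 1$. Hence the average over the live tuples is at least $\frac34\mathbf 1$, and $\lambda^*\ge3/4$.

At least $M/2$ constraints remain unmarked. On these constraints, the coordinates of each candidate point sum to at most $3\alpha M$. The output therefore satisfies $\lambda(x)\le6\alpha=3/(8R)<\lambda^*/R$. Since $nd=O(R^2\ln^2(MQR))$, the theorem follows. ∎

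### 4.3 The packing problem

In a covering instance, a large coordinate of an answer matters only if it carries a noticeable share of the value. In a packing instance, a coordinate with a tiny share can still cause a large violation. This makes packing harder. In this subsection $\lambda^*$ denotes the packing optimum.

**Theorem 16.** *Let $c\ge1$ and $1\le R\le M$. Every randomized packing algorithm that finds $x$ with $f(x)\le cR\lambda^*\mathbf 1$, using at most $Q$ calls per step to a solver of ratio $c$, needs*
$$\Omega\!\left(\frac{\sqrt{M/R}+\delta M/R}{\ln(MQ)}\right)$$
*steps.*

*Proof.* Let $K=M/(6R)$. We may assume $K\ge1$. Put $N=\lfloor\max\{\sqrt K,\delta K\}\rfloor$, and draw $m_1,\dots,m_N$ independently and uniformly from $[M]$. Let $B$ be the convex hull of
$$y^i=(1+i/N)\mathbf 1+3RN\,\mathbf 1_{m_i}\quad(1\le i\le N),\qquad y^*=(3/c)\mathbf 1.$$
Normalize each query so that $p\in P$, and call $i$ *cheap* if $p_{m_i}\le2/M$. If no index is cheap, the solver returns an optimal point. Otherwise it returns the best of $y^1,\dots,y^k$, where $k$ is the first cheap index.

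In the second case the answer costs at most $1+k/N+N/K$. This is at most $3=c\,p^Ty^*$. Also $N/K\le1/N+\delta$ and $\delta\le c-1$, so for every $i>k$ the cost is at most $c(1+i/N)\le c\,p^Ty^i$. Thus the solver has ratio $c$.

Let $L=\lceil\log_2(4MQ)\rceil$, and suppose the algorithm takes at most $N/L$ steps. Say that step $j$ *fails* if one of its queries has no cheap index among $(j-1)L+1,\dots,jL$. As long as no earlier step has failed, the queries of step $j$ are determined by $m_1,\dots,m_{(j-1)L}$ and the random choices of the algorithm. Each later index is cheap independently with probability at least $1/2$. So some step fails with probability at most $NQ2^{-L}\le1/4$.

If no step fails, the output is a convex combination of $y^1,\dots,y^N$. One of these points has weight at least $1/N$, so some coordinate of the output exceeds $3R\ge cR\lambda^*$. Hence more than $N/L$ steps are needed on some instance. ∎

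## 5. Conclusion and open problem

For randomized algorithms, fixed accuracy and polynomially bounded $Q$, the coordination complexity of the covering problem is $\tilde\Theta(M/Q+M^{1/3}+\delta^2M)$. So the speedup from parallel calls is $\min\{Q,M^{2/3},\delta^{-2}\}$, up to logarithmic factors. This tells how weak the block solver may be in this setting. A ratio of $1+M^{-1/3}$ is essentially as good as an exact solver, while any polynomially larger tolerance costs polynomially more steps when $Q\ge M$.

The dependence on $\varepsilon$ in Theorem 8 is probably not optimal. In particular, we do not know whether the same speedup can be obtained with only $\tilde O(M\varepsilon^{-2})$ calls, as in the sequential algorithms [10, 11].
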